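# THE IGNORANT MONOPOLIST IN EXPONENTIAL FAMILIES: AN EXACT CONDITION FOR THE DIRECTION OF EXPERIMENTATION

Claude

*Autonomous unpublished manuscript*

A monopolist who is learning her demand has reason to depart from the myopic price. I ask when the direction of departure is independent of her beliefs and payoffs. Demand follows a smooth exponential family whose natural parameter is uncertain in every direction. In this class, larger actions are more informative for all decision makers if and only if minus the score of each control is a Lévy–Khintchine exponent. The same condition is necessary and sufficient for upward experimentation by all decision makers who have a lattice of actions, a quasisupermodular expected reward, and a unique myopic action. This extends the main theorem of Trefler (1993) and corrects it for several controls. For linear demand I list every family satisfying the condition when the intercept is an interior mean, and every steep count family with unit sales when the intercept is zero.

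## 1. INTRODUCTION

A firm that does not know its demand learns from its own sales, and how much it learns depends on the price it sets. It may therefore give up some current profit in return for information. One would like to know whether this moves the price up or down. One would also like the answer to depend on the market alone, since the firm's beliefs and costs are rarely observed.

Answers of this kind have been found one distribution at a time. Prescott (1972) and Grossman, Kihlstrom, and Mirman (1977) treated linear demand with normal errors. Trefler (1993) treated multinomial, Poisson, and normal demand with an infinite horizon and several controls. In his main theorem mean demand is the product $x\theta$ of the action and the unknown parameter. For each distribution he constructs a randomization that turns the outcome of a large action into the outcome of a small one. When no such randomization can be guessed, the method does not say whether one exists.

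My principal result is *a necessary and sufficient condition for the direction of experimentation in smooth exponential families with a fully uncertain natural parameter*. The demand curve may be nonlinear, there may be cross-price effects, and the noise may depend on the action. To apply the condition, differentiate the log density with respect to a control and change the sign. The result, viewed as a function of the natural parameter, must have the Lévy–Khintchine form. For count data this means that a certain series has nonnegative coefficients, apart from its constant term. No randomization has to be found.

Because the condition is exact, it can be used to classify markets. I obtain three classifications.

- Suppose mean demand is $\alpha+x\theta$ and the known intercept $\alpha$ is interior to the set of possible means. The condition holds exactly when demands for the products are independent and each is normal, gamma, Poisson, binomial, or negative binomial, up to an affine transformation.
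- Suppose $\alpha=0$ and demand follows a steep family of counts in which no sale and each single-unit sale are possible. The condition holds exactly when the products form independent multinomial, negative multinomial, and Poisson groups.
- Suppose sales are Poisson with an arbitrary smooth, fully uncertain demand system. The condition holds exactly when lowering a control acts like customers leaving, switching products, or arriving at known rates.

I also correct an error. The coordinatewise conclusion of Trefler's Theorem 4 is false as stated when there are two controls. Section 4 gives a counterexample, the conclusion that holds for all rewards, and a complementarity assumption that restores his conclusion.

The closest statistical results concern other comparisons. Ehm and Müller (1983) compared exponential families that share the *same* natural parameter, obtaining a convolution criterion; see also Torgersen (1991). Here the action moves the natural parameter, usually nonlinearly. Stone (1961), Goel and DeGroot (1979), and Lehmann (1988) compared location and scale experiments. Cheng and Kim (2024) gave local conditions for a function of finite experiments to respect Blackwell's order. In economics, Mirman, Samuelson, and Urbano (1993) and Creane (1994) studied two periods and two parameter values.

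The distributions in my lists are familiar from other characterizations (Morris 1982; Bar-Lev et al. 1994; Jørgensen and Kokonendji 2016). The randomizations that shrink their means are also classical; see, for example, Diaconis, Khare, and Saloff-Coste (2008). What the classifications add is that no other family in the stated classes admits a randomization of any kind.

Section 2 describes the decision problem. Section 3 states the condition and classifies linear models. Section 4 derives the direction of experimentation, and Section 5 applies it to several markets. The Appendix contains the proofs.

## 2. THE DECISION PROBLEM

Each period the decision maker picks an action $x$, sees an outcome $y\in\mathbb R^n$, and revises her beliefs about a fixed parameter $\theta$. Actions lie in a product $B$ of $k$ open intervals, and $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. Vectors are ordered coordinatewise, and $e_i$ is the $i$th unit vector. I maintain three assumptions.

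(i) The outcome has density

$$f(y|x,\theta)=\exp\{\eta(x,\theta)\cdot y+b(x,y)-\kappa(x,\eta(x,\theta))\}$$

with respect to a $\sigma$-finite Borel measure $\lambda$, where $\kappa$ is the normalizing constant. The closed support $Y$ of $\lambda$ lies in no affine hyperplane.

(ii) The natural parameter $\eta(x,\theta)$ is continuously differentiable, and $\partial\eta/\partial\theta$ has rank $n$. Hence $U_x=\eta(x,\Theta)$ is open.

(iii) $b$ and $\partial b/\partial x$ are continuous on $B\times Y$. Each $(x,\eta)$ with $\eta\in U_x$ has a neighborhood on which $(1+|\partial b/\partial x|)e^{\eta\cdot y+b(x,y)}$ is bounded by a $\lambda$-integrable function of $y$.

Assumption (ii) is what I mean by a fully uncertain natural parameter. It restricts the model and not the prior, which may be concentrated on a curve or a finite set. Assumption (iii) permits differentiation under the integral sign. On a smaller neighborhood, the same kind of bound holds after multiplication by any power of $1+|y|$.

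A *decision maker* consists of a compact action set $X\subset B$, a prior $\mu$ on a compact subset of $\Theta$, a bounded continuous reward $r(x,y,\theta)$, and a discount factor $\delta\in(0,1)$. Let $u(x,\mu)$ be the expected current reward and let $q(\cdot|\mu,x)$ be the distribution of the posterior. The value function is the unique continuous solution of

$$V(\mu)=\max_{x\in X}\Big\{u(x,\mu)+\delta\int V(\tilde\mu)\,q(d\tilde\mu|\mu,x)\Big\}\tag{1}$$

(Blackwell 1965; Maitra 1968; Trefler 1993, Lemma 1). Write $a(\mu)$ for any maximizer in (1), and $a^{NL}(\mu)$ for a nonlearning action, that is, a maximizer of $u(\cdot,\mu)$.

## 3. MONOTONICITY OF THE EXPECTED VALUE OF INFORMATION

The expected value of information is $I(x;\mu)=\int V(\tilde\mu)\,q(d\tilde\mu|\mu,x)-V(\mu)$. Call $x$ *sufficient* for $x'$ if a single Markov kernel carries $f(\cdot|x,\theta)\lambda$ into $f(\cdot|x',\theta)\lambda$ for every $\theta\in\Theta$. The first assertion below is due to Blackwell (1953) and, for dominated experiments with infinite $\Theta$, to Le Cam (1964); see Torgersen (1991, Chapter 6). The second is Trefler's Lemma 2.

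**LEMMA 1.** *An action $x$ is sufficient for $x'$ if and only if $W(x)\ge W(x')$ for every function of the form*

$$W(x)=\int\Phi\big(f(y|x,\theta_1),\dots,f(y|x,\theta_J)\big)\,\lambda(dy),\tag{2}$$

*where $\theta_1,\dots,\theta_J$ are distinct points of $\Theta$ and $\Phi$ is a maximum of finitely many linear functions. In that case $I(x;\mu)\ge I(x';\mu)$ for every decision maker with $x,x'\in X$.*

**DEFINITION.** The model is *monotone* if $x$ is sufficient for $x'$ whenever $x\ge x'$.

**DEFINITION.** A function $A$ on an open set $U\subset\mathbb R^n$ is a *Lévy exponent* if

$$A(\eta)=\beta_0+\beta\cdot\eta+\tfrac12\eta\cdot Q\eta+\int\big[e^{\eta\cdot z}-(1+\eta\cdot z)1_{|z|\le1}\big]\,\Pi(dz).\tag{3}$$

Here $\beta_0\in\mathbb R$, $\beta\in\mathbb R^n$, and $Q$ is symmetric and positive semidefinite. The *Lévy measure* $\Pi$ is a nonnegative measure on $\mathbb R^n\setminus\{0\}$ that integrates $|z|^21_{|z|\le1}+e^{\eta\cdot z}1_{|z|>1}$ for each $\eta\in U$.

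Convex quadratics and Laplace transforms of nonnegative measures are Lévy exponents. So are nonnegative linear combinations of Lévy exponents.

**DEFINITION.** The *score condition* holds if, for each $x\in B$, each control $i$, and each $y\in Y$, there is a Lévy exponent $A_y$ on $U_x$ such that

$$-\frac{\partial}{\partial x_i}\log f(y|x,\theta)=A_y(\eta(x,\theta))\qquad\text{for all }\theta\in\Theta.$$

**THEOREM 1 (Exponential Families).** *Under (i)–(iii), the model is monotone if and only if the score condition holds. In that case the Lévy measure of $A_y$ is carried by $Y-y$. If in addition $Y\subset\mathbb Z^n$, then*

$$A_y(\eta)=\sum_{z\in Y-y}\pi_y(z)e^{\eta\cdot z},\qquad \pi_y(z)\ge0\ \text{ for }z\ne0.\tag{4}$$

To interpret the Theorem, imagine observing $y$ after a small reduction in $x_i$ and asking what the outcome would have been without the reduction. The three nonconstant terms in (3) describe the difference as a drift, a small normal error, and an occasional jump. The condition is checked one outcome at a time. Consistency across outcomes, including the requirement that jumps land in $Y$, turns out to be automatic.

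I now solve the score condition for linear demand.

**DEFINITION.** The model is *linear with intercept $\alpha$* if $n=k=d$, $B\subset(0,\infty)^k$, $b=0$, and the mean of $y_i$ is $\alpha_i+x_i\theta_i$.

In a linear model $\kappa$ depends only on $\eta$. Let $\Lambda$ be the interior of the set where it is finite. The mean and covariance of $y$ are $m=\nabla\kappa$ and $\Sigma=\nabla^2\kappa$, and $M=m(\Lambda)$ is the open set of interior means. The family is *steep* if $|m(\eta)|\to\infty$ whenever $\eta$ approaches a boundary point of $\Lambda$. Differentiation gives

$$-x_i\frac{\partial}{\partial x_i}\log f=g^i(\eta)\cdot(m(\eta)-y),\qquad g^i=(m_i-\alpha_i)\Sigma^{-1}e_i.\tag{5}$$

**THEOREM 2 (Interior Intercept).** *A linear model with $\alpha\in M$ is monotone if and only if $y_1,\dots,y_k$ are independent and each, after an affine transformation, follows a normal, gamma, Poisson, binomial, or negative binomial family. In these families the variance, shape, number of trials, or index is fixed.*

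**THEOREM 3 (Counts).** *Consider a linear model with $\alpha=0$ and a steep family satisfying $\{0,e_1,\dots,e_k\}\subset Y\subset\{0,1,2,\dots\}^k$. It is monotone if and only if the coordinates of $y$ can be partitioned into independent groups, each of which is multinomial with a fixed number of trials, negative multinomial with a fixed index, or a single Poisson variable.*

As in Trefler's reservation price market, a multinomial trial may end with no purchase. Neither list depends on $B$ or $\Theta$: a family that fails does so on every open set of actions and parameters, however small.

Unit sales matter in Theorem 3. Write $s=e^\eta$ and take $\kappa=\sum_{j\ge2}(1-1/j)s^j$, so that every order is for at least two units. Then (5) equals $s^2/[2(1-s)]+y(s-1)/2$, and this model is monotone too.

Trefler's Theorems 1 and 2 and Corollary 1 follow from the "if" parts of Theorems 2 and 3. His boundary values of $x$ and $\theta$ are reached by taking limits in (2), and his negative actions by changes of sign.

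## 4. DIRECTION OF EXPERIMENTATION

Call $X$ a *lattice* if it is closed under coordinatewise maxima $\vee$ and minima $\wedge$. Following Milgrom and Shannon (1994), $u$ is *quasisupermodular* if $u(x)\ge u(x\wedge x')$ implies $u(x\vee x')\ge u(x')$, and likewise for strict inequalities. Additively separable and supermodular rewards qualify. With a single control both requirements hold automatically.

**THEOREM 4 (Direction).** *Under (i)–(iii), the following are equivalent.*

*(a) The score condition holds.*

*(b) For every decision maker, $I(x;\mu)$ is nondecreasing in $x$.*

*(c) For every decision maker and every optimal action, $u(x,\mu)\le u(a(\mu),\mu)$ for all $x\in X$ with $x\ge a(\mu)$.*

*(d) Every optimal action satisfies $a(\mu)\ge a^{NL}(\mu)$, for every decision maker such that $X$ is a lattice and $u(\cdot,\mu)$ is quasisupermodular with a unique maximizer.*

Since $\mu$ is arbitrary, the Theorem applies at every date. To test for downward experimentation in a control, replace that control by its negative.

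Part (c) needs no restriction on rewards. It says that the monopolist has gone at least as far as current profit warrants: no further increase in her controls would raise it. Trefler's Theorem 4 asserts the conclusion of (d) for any action set and any reward with a unique nonlearning action. His proof excludes optimal actions below $a^{NL}(\mu)$, but not those that are incomparable with it. Such actions can be optimal.

*Example 1.* In Trefler's multinomial model a single customer buys product $i$ with probability $x_i\theta_i$. Let $X=\{0,\frac12\}^2$ and $\theta_2=1$, and let $\theta_1$ equal 0 or 1 with equal probability. Take $\delta=\frac12$ and $r=y_1+0.55y_2-8x_1x_2$.

The unique nonlearning action is $(0,\frac12)$, which earns $0.275$. It reveals nothing, so if it were optimal then $V(\mu)=0.55$. Likewise, if $(0,0)$ were optimal then $V(\mu)=0$. The action $(\frac12,\frac12)$ has negative value, because $V\le1$ at every belief.

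Now choose $(\frac12,0)$ once. Keep it forever after a sale, and otherwise switch permanently to $(0,\frac12)$. This earns

$$0.25+\tfrac14(0.5)+\tfrac34(0.275)=0.58125>0.55.$$

Hence $a(\mu)=(\frac12,0)$, and $a_2(\mu)<a_2^{NL}(\mu)$. The monopolist cuts back the familiar product to make room for the unfamiliar one.

## 5. THE IGNORANT MONOPOLIST

*The Posted Price Market.* Let sales of $n$ products be independent Poisson variables with positive means $D(x,\theta)$. Every control may affect every product.

**THEOREM 5 (Poisson).** *Let $D$ be continuously differentiable, with $\partial D/\partial\theta$ of rank $n$. The score condition holds if and only if, for each $x$ and $i$,*

$$-\frac{\partial D}{\partial x_i}(x,\theta)=\Gamma D(x,\theta)+\gamma\qquad\text{for all }\theta\in\Theta,$$

*where $\gamma\ge0$ and the matrix $\Gamma$ has nonnegative off-diagonal entries and nonpositive column sums. Both may depend on $x$ and $i$, but not on $\theta$.*

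As $x_i$ falls, $\Gamma_{jl}$ is the rate at which buyers of product $l$ switch to product $j$. Minus the $l$th column sum is the rate at which they leave, and $\gamma$ is an inflow unrelated to $\theta$.

*Example 2.* Suppose the elasticity is unknown. At a price $P<1$ mean demand is $P^{-\theta}=e^{x\theta}$, where $x=-\log P$. Then $\partial D/\partial x=(D\log D)/x$, which is not affine in $D$. With Poisson sales, Theorems 4 and 5, applied to $x$ and to $-x$, show that some decision makers experiment upwards and others downwards.

Now keep the demand curve but let sales be gamma with shape $\omega$. With $t=-\eta=\omega e^{-x\theta}$,

$$-x\,\partial_x\log f=(\omega-ty)\log(\omega/t).$$

The functions $-\log t$ and $t\log t$ are Lévy exponents in $\eta$, with Lévy measures $dz/z$ and $dz/z^2$ on $(0,\infty)$. So the model is monotone, in agreement with Goel and DeGroot (1979), and experimentation lowers the price. The demand curve alone does not determine whether there is a direction.

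*Word of Mouth.* The next market is not linear, and a suitable randomization is not easy to guess.

*Example 3.* A campaign runs for a length of time $x>0$. After $j$ purchases the next one arrives at rate $\theta(\omega+j)$, where $\theta>0$ and $\omega>0$ is known. The monopolist sees only total sales, so she cannot recover a shorter campaign by discarding late purchases. Total sales are negative binomial, with density proportional to $s^y(1-s)^\omega$, where $s=e^\eta=1-e^{-x\theta}$. Then

$$-x\,\partial_x\log f=-y+\sum_{j\ge1}\Big(\frac\omega j+\frac y{j(j+1)}\Big)s^j.$$

The nonconstant coefficients are positive. Whenever the nonlearning campaign is unique, the learning monopolist runs one at least as long.

*Heteroscedasticity.* Let $y$ be normal with mean $x\theta$ and standard deviation $\phi(x)$, where $x>0$ and $\phi$ is positive and continuously differentiable. Minus the score is quadratic in $\theta$, with leading coefficient $x(\phi-x\phi')/\phi^3$. The score condition is therefore $\phi-x\phi'\ge0$, the condition found by Creane (1994) and extended by Trefler. Noise that grows with demand can likewise reverse the usual direction.

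*Example 4.* Let demand be inverse Gaussian with mean $m=x\theta$ and variance $m^3$, where $x,\theta>0$. Then $\eta=-1/(2m^2)$ and

$$x\,\partial_x\log f=-2\eta y-\sqrt{-2\eta}.$$

This is a Lévy exponent, since $-\sqrt{-2\eta}$ is the cumulant function of a positive stable law. The score condition thus holds for $-x$. The monopolist experiments towards small $x$, although the possible mean demands are farthest apart at large $x$.

## 6. CONCLUSIONS

In a smooth exponential family with a fully uncertain natural parameter, one derivative of the log density for each control determines whether experimentation has a common direction. The test recovers the multinomial, Poisson, and normal models, places them in complete lists, and applies to nonlinear demand systems. With several controls, a product-by-product comparison with the myopic action also needs a restriction on rewards.

The necessity results concern all decision makers. A particular profit function, or a prior with only two points, may give a definite direction in a model that fails the score condition. I have not characterized those cases, nor treated demand outside exponential families.

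## APPENDIX

I first record three standard properties of Lévy exponents.

**LEMMA 2.**

*(a) The coefficients $(\beta_0,\beta,Q,\Pi)$ of a Lévy exponent, or of a linear combination of Lévy exponents, are determined by its values on any open set.*

*(b) A finite pointwise limit of Lévy exponents on an open set $U$ is a Lévy exponent.*

*(c) If $A$ is real analytic on a convex open set $\Lambda$ and satisfies (3) on a nonempty open subset, then it satisfies (3) on $\Lambda$.*

PROOF. (a) The Hessian of (3) is the Laplace transform of the matrix-valued measure that has mass $Q$ at the origin and equals $zz^T\Pi(dz)$ elsewhere. A Laplace transform converging absolutely on an open set determines its signed measure. This fixes $Q$ and $\Pi$, and then $\beta_0$ and $\beta$.

(b) Fix $\eta_0\in U$. By the Lévy–Khintchine formula for exponential moments (Sato 1999, Theorem 25.17), $A$ is a Lévy exponent exactly when $\exp\{A(\eta_0+\zeta)-A(\eta_0)\}$ is, on $U-\eta_0$, the moment generating function of an infinitely divisible law. That law has Lévy measure $e^{\eta_0\cdot z}\Pi(dz)$.

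Along a convergent sequence of exponents these laws are tight, because their generating functions are bounded at the points $\pm\varepsilon e_j$. Any weak limit point is infinitely divisible. For $\zeta\in U-\eta_0$, boundedness at $(1+\varepsilon)\zeta$ gives uniform integrability of $e^{\zeta\cdot z}$. So the limit law has the limiting generating function.

(c) Every term of (3) other than $\int_{|z|>1}e^{\eta\cdot z}\Pi(dz)$ is entire. Restrict this integral to a line joining the given subset to a point of $\Lambda$. It becomes the Laplace transform of a nonnegative measure on $\mathbb R$. A finite endpoint of the interval of convergence of such a transform is a singular point (Widder 1941, Chapter II, Theorem 5b). Since $A$ is analytic, no endpoint lies in $\Lambda$. The integral therefore converges on $\Lambda$, and (3) extends by analyticity. □

**PROOF OF THEOREM 1 (Exponential Families).** Fix $x$ and $i$. Write $U=U_x$ and $\dot b(y)=\partial b(x,y)/\partial x_i$.

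*Necessity.* Let $x'=x-te_i$ with $t>0$ small, and let the kernel $T$ make $x$ sufficient for $x'$. Fix $\theta_0$ and put $\eta_0=\eta(x,\theta_0)$. Give $(y,y')$ the law $f(y|x,\theta_0)\lambda(dy)T(dy'|y)$, and let $R(dy|y')$ be the conditional law of $y$ given $y'$.

Replacing $\theta_0$ by $\theta$ multiplies this joint law by $f(y|x,\theta)/f(y|x,\theta_0)$. Hence, for almost every $y'$,

$$\frac{f(y'|x',\theta)}{f(y'|x',\theta_0)}=\int\frac{f(y|x,\theta)}{f(y|x,\theta_0)}\,R(dy|y').$$

Dividing by $f(y'|x,\theta)/f(y'|x,\theta_0)$ gives

$$\frac{f(y'|x',\theta)}{f(y'|x,\theta)}=\frac{f(y'|x',\theta_0)}{f(y'|x,\theta_0)}\int e^{(\eta(x,\theta)-\eta_0)\cdot(y-y')}R(dy|y').\tag{6}$$

Outside one null set of $y'$, (6) holds for a countable dense set of $\theta$. The Laplace transform on the right is then finite on a dense subset of $U$. By convexity it is finite and continuous on $U$, so (6) holds for all $\theta$.

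Subtract one from (6) and divide by $t$. The result is a Lévy exponent evaluated at $\eta(x,\theta)$. Let $t\to0$ along a sequence. Lemma 2(b) gives the score condition for almost every $y'$. Such points are dense in $Y$ and the score is continuous in $y'$, so Lemma 2(b) gives it for every $y'\in Y$.

*Sufficiency.* Put $\nu(dy)=e^{b(x,y)}\lambda(dy)$. I attach to the exponents $A_y$ an operator of the kind that generates affine processes (Duffie, Filipović, and Schachermayer 2003). The last step is the familiar entropy inequality for such operators (see Michel, Mischler, and Perthame 2005). No process needs to be constructed.

*Step 1: The operator.* Let $(\beta_{0y},\beta_y,Q_y,\Pi_y)$ be the coefficients of $A_y$. By (i), $A_y(\eta)+\dot b(y)$ is affine in $y$ for each $\eta$. Expand $y$ in barycentric coordinates relative to $n+1$ affinely independent points of $Y$. Lemma 2(a) shows that $\beta_{0y}+\dot b(y)$, $\beta_y$, $Q_y$, and $\Pi_y$ are affine in $y$.

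For smooth $h$ on $\mathbb R^n$ and $y\in Y$, define

$$Lh(y)=\beta_{0y}h(y)+\beta_y\cdot\nabla h(y)+\tfrac12\operatorname{tr}\big(Q_y\nabla^2h(y)\big)+\int\big[h(y+z)-(h(y)+z\cdot\nabla h(y))1_{|z|\le1}\big]\Pi_y(dz).$$

Fix $\theta_1,\dots,\theta_J$. Put $\eta_j=\eta(x,\theta_j)$ and $w(y)=\sum_je^{\eta_j\cdot y}$. Call a smooth $h$ *admissible* if $h$ and its first two derivatives are bounded by $C_hw$ on $\mathbb R^n$ for some constant $C_h$. Use Taylor's formula for $|z|\le1$, and the identity $w(y+z)=\sum_je^{\eta_j\cdot y}e^{\eta_j\cdot z}$ for $|z|>1$. Since the coefficients are affine,

$$|Lh(y)|\le C\,C_h\,(1+|y|+|\dot b(y)|)\,w(y),\tag{7}$$

with $C$ independent of $h$. By (iii), the right side is $\nu$-integrable.

*Step 2: An integral identity.* I claim that

$$\int Lh\,d\nu=0\qquad\text{for every admissible }h.\tag{8}$$

Formula (3) extends $A_y$ holomorphically to all complex $\zeta$ with real part in $U$. For $h=e^{\zeta\cdot y}$ we have $Lh(y)=A_y(\zeta)h(y)$. The function $\zeta\mapsto\int A_y(\zeta)e^{\zeta\cdot y}\nu(dy)$ is holomorphic by (iii). It vanishes on $U$ because the score has mean zero. It therefore vanishes for all such $\zeta$.

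If $h$ is smooth with compact support, Fourier inversion gives $h(y)=\int e^{(\eta_1+\mathrm i\xi)\cdot y}\hat h(\xi)\,d\xi$ with $\hat h$ rapidly decreasing. These exponentials are admissible with constants $O(1+|\xi|^2)$. So (7) and Fubini's theorem give (8).

For general admissible $h$, take a smooth compactly supported $\chi$ equal to one near the origin, and put $h_t(y)=\chi(y/t)h(y)$. For $t\ge1$ these functions are admissible with a common constant, and $Lh_t\to Lh$ pointwise as $t\to\infty$. Dominated convergence proves (8).

*Step 3: Convexity.* Let $\Phi(p)=\max_lv_l\cdot p$. For nonzero $p\ge0$ write $\bar p=\sum_jp_j$ and

$$\Phi_\varepsilon(p)=\varepsilon\bar p\,\log\sum_l\exp\{v_l\cdot p/(\varepsilon\bar p)\}.$$

This function is smooth, convex, and homogeneous of degree one. Also $|\Phi_\varepsilon-\Phi|\le C\varepsilon\bar p$, and both $\nabla\Phi_\varepsilon$ and $\bar p\,\nabla^2\Phi_\varepsilon$ are bounded. Put $p_j(y)=e^{\eta_j\cdot y-\kappa(x,\eta_j)}$ and $h(y)=\Phi_\varepsilon(p(y))$. These bounds make $h$ admissible.

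Fix $y\in Y$. By convexity and homogeneity, the function

$$y'\mapsto h(y')-\nabla\Phi_\varepsilon(p(y))\cdot p(y')$$

is nonnegative on $\mathbb R^n$ and vanishes at $y$. At that point its gradient is zero and its Hessian is positive semidefinite. Applying $L$ at $y$ gives

$$Lh(y)\ge\nabla\Phi_\varepsilon(p(y))\cdot Lp(y).$$

Let $W_\varepsilon$ be (2) with $\Phi_\varepsilon$ in place of $\Phi$. The score condition says that $\partial f(y|x,\theta_j)/\partial x_i=-e^{b(x,y)}Lp_j(y)$. Therefore

$$\frac{\partial W_\varepsilon}{\partial x_i}=-\int\nabla\Phi_\varepsilon(p)\cdot Lp\,d\nu\ \ge\ -\int Lh\,d\nu=0.$$

This holds for every $x$ and $i$, so $W_\varepsilon$ is nondecreasing on $B$. Let $\varepsilon\to0$ and apply Lemma 1.

*The support.* Let $h\ge0$ be smooth with compact support disjoint from $Y$. Then $Lh(y)=\int h(y+z)\Pi_y(dz)$. This is nonnegative, and it is continuous on $Y$ because $\Pi_y$ is affine in $y$. By (8) it vanishes on $Y$. Hence $\Pi_y$ is carried by $Y-y$.

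Finally suppose $Y\subset\mathbb Z^n$. Take $h$ supported within distance $\frac12$ of $y\in Y$, with $h(y)=0$. Then $Lh$ vanishes at every other point of $Y$, and (8) gives

$$\Big(\beta_y-\int_{|z|\le1}z\,\Pi_y(dz)\Big)\cdot\nabla h(y)+\tfrac12\operatorname{tr}\big(Q_y\nabla^2h(y)\big)=0.$$

The gradient and Hessian of $h$ at $y$ are arbitrary, so both coefficients vanish. This proves (4). □

**PROOF OF THEOREMS 2 AND 3 (Linear Models).** Let $A^i_y(\eta)$ be the right side of (5).

*The listed families are monotone.* With independent groups, $A^i_y$ involves only the group containing $i$. It is therefore enough to check one group. Affine transformations of a coordinate preserve linearity and sufficiency.

For a normal or gamma variable with variance $\sigma^2$ or shape $\omega$, $A_y$ equals

$$(\sigma^2\eta-\alpha)(\sigma^2\eta-y)/\sigma^2\qquad\text{or}\qquad\omega(1+\alpha\eta/\omega)(1+y\eta/\omega).$$

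Both are convex quadratics.

For counts write $s_j=e^{\eta_j}$. After normalization the listed families have

$$e^{\kappa}=\Big(1+c\sum_js_j\Big)^{1/c},\qquad m_j=\frac{s_j}{1+c\sum_ls_l}.\tag{9}$$

The family is negative multinomial if $c<0$, and Poisson in the limiting case $c=0$. If $c>0$, nonnegativity of the coefficients of $e^\kappa$ forces $1/c$ to be an integer, and the family is multinomial with $1/c$ trials.

When $\alpha=0$, differentiation gives $A^i_y=(1-c\sum_jy_j)s_i-y_i$. For one coordinate and $\alpha\in M$ it gives

$$A_y=(1-c\alpha)(1-cy)s+\alpha y\,s^{-1}+\text{constant}.$$

All nonconstant coefficients are nonnegative, so Theorem 1 applies.

*No other family is monotone.* Suppose the model is monotone. By Theorem 1 and Lemma 2(c), each $A_y^i$ is a Lévy exponent on all of $\Lambda$, with the support properties stated in Theorem 1.

In Theorem 2, translate $y$ and $\eta$ so that $\alpha=0$ and $m(0)=0$. In both theorems put

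$$N=\Sigma^{-1}m,\qquad F^i=g^i\cdot m=m_iN_i,$$

so that $A^i_y=F^i-g^i\cdot y$. In Theorem 2 we have $N=\eta+O(|\eta|^2)$.

In Theorem 3, rescale $\lambda$ and translate $\eta$ so that $0,e_1,\dots,e_k$ each have mass one. Then $e^\kappa$ is a convergent power series near $s=0$, and $m_j=s_j(1+O(|s|))$. Inverting gives $\eta_j=\log m_j+\psi_j(m)$, with $\psi_j$ analytic at zero. Since $\Sigma^{-1}=\partial\eta/\partial m$, the functions $g^i$, $N_i$, and $F^i$ are analytic at $s=0$. Their values there are $e_i$, $1$, and $0$.

*Step 1: $g^i$ and $F^i$ depend only on $\eta_i$.* Let $j\ne i$ and write $\partial_j=\partial/\partial\eta_j$. Since $g^i\cdot\Sigma e_j=0$,

$$\partial_jA^i_y=\partial_jg^i\cdot(m-y),\qquad\partial_jF^i=\partial_jg^i\cdot m.\tag{10}$$

It suffices to show that $\partial_jg^i=0$.

In Theorem 3 the series (4) has no negative powers, because it is analytic at $s=0$. Thus $\partial_jA_y^i\ge0$ for every $y\in Y$. By (10) its mean is zero, so it vanishes on $Y$. As $Y$ lies in no hyperplane, $\partial_jg^i=0$.

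In Theorem 2, differentiate again:

$$\partial_j^2A^i_y=\partial_j^2g^i\cdot(m-y)+\partial_jg^i\cdot\Sigma e_j.$$

At $\eta=0$ we have $\partial_jg^i=\Sigma_{ij}\Sigma^{-1}e_i$, so the last term vanishes. Thus $\partial_j^2A^i_y(0)$ is affine in $y$, nonnegative on $Y$, and of mean zero. It therefore vanishes on $Y$.

But $\partial_j^2A^i_y(0)=(Q_y)_{jj}+\int z_j^2\,\Pi_y(dz)$. Hence the $j$th row of $Q_y$ is zero and $z_j=0$ almost everywhere under $\Pi_y$. So $\partial_jA_y^i$ is constant in $\eta$ for each $y\in Y$. By (10), $\partial_jg^i$ is a constant vector whose inner product with $m$ is constant. Since $M$ is open, that vector is zero.

*Step 2: A differential equation.* Let primes denote derivatives in $\eta_i$, and drop the superscript $i$. Differentiating $F=g\cdot m$ gives $F'=(g'+e_i)\cdot m$. Differentiating this in $\eta_j$ gives $(g'+e_i)\cdot\Sigma e_j=0$ for $j\ne i$. Wherever $m_i\ne0$, it follows that $g'+e_i=\tau g$ for a scalar $\tau$, and hence that $F'=\tau F$. By continuity,

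$$F\,(g'+e_i)=F'g.\tag{11}$$

The function $F^i$ is analytic and not identically zero. The $j$th coordinate of (11) therefore gives $g^i_j=c_{ij}F^i$ for $j\ne i$, with $c_{ij}$ constant. Since $\Sigma^{-1}$ is symmetric,

$$(\Sigma^{-1})_{ij}=c_{ij}N_i=c_{ji}N_j\qquad(i\ne j).\tag{12}$$

*Step 3: Completion of Theorem 2.* Because $N=\eta+O(|\eta|^2)$, (12) forces every $c_{ij}$ to vanish. So $\Sigma$ is diagonal, $\kappa$ is additively separable, and the coordinates are independent. We may now take $k=1$. Then

$$g=m/m',\qquad F=m^2/m',\qquad A_y=F-yg.$$

Put $\sigma^2=m'(0)$. Substituting the Taylor series of $m$ gives $g=\eta+O(\eta^2)$ and

$$F=\sigma^2\eta^2+O(\eta^4).\tag{13}$$

Suppose $Y$ is unbounded in both directions. Convexity of every $A_y$ forces $g''=0$. Then $g=\eta$ and $m=\sigma^2\eta$, so the family is normal.

Otherwise, after a reflection if necessary, $Y$ has a least point $-\ell<0$. There are two cases.

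First suppose $-\ell$ is not isolated in $Y$. The restriction of $\Pi_y$ to $(-\infty,0)$ is affine in $y$ and vanishes at $y=-\ell$. It thus equals $(y+\ell)\Pi^-$ for a fixed measure $\Pi^-$. It is also carried by $[-(y+\ell),0)$. Letting $y\downarrow-\ell$ within $Y$ shows that $\Pi^-=0$.

Zero lies in the convex hull of $Y$, so $F$ is a convex combination of two of the $A_y$. It is therefore a Lévy exponent whose measure $\Pi$ is carried by $(0,\infty)$. By (13), $\int z^3\Pi(dz)=F'''(0)=0$. Hence $\Pi=0$ and $F=\sigma^2\eta^2$. Solving $m^2/m'=\sigma^2\eta^2$ gives $m=\sigma^2\eta/(1-C\eta)$. The constant $C$ is nonzero because $Y\neq\mathbb R$, so this is an affine image of a gamma family.

Next suppose $-\ell$ is isolated, and let $-\ell+\Delta$ be the next point of $Y$. Then $\Lambda\supset(-\infty,0]$. Consider

$$H=A_{-\ell}=m(m+\ell)/m'.$$

Put $Z=y+\ell$ and let $\eta\to-\infty$. Then $EZ\to0$. Also $EZ^2/EZ\to\Delta$, since this ratio is the mean of the size-biased family, whose support has least point $\Delta$. Hence $m'/(m+\ell)=\operatorname{Var}Z/EZ\to\Delta$, and $H\to-\ell/\Delta$.

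The Lévy measure $\Pi$ of $H$ is finite and is carried by $[\Delta,\infty)$. The finite limit excludes linear and quadratic terms, so

$$H(\eta)=-\ell/\Delta+\int e^{\eta z}\,\Pi(dz).$$

Now $H(0)=0$ and $H'(0)=\ell$. Thus $\Pi$ has mass $\ell/\Delta$ and first moment $\ell$, which places all its mass at $\Delta$. We obtain

$$\frac{m(m+\ell)}{m'}=\frac\ell\Delta\,(e^{\Delta\eta}-1).$$

Integration gives $m/(m+\ell)=C(1-e^{-\Delta\eta})$ with $C>0$. The mean of $Z/\Delta$ therefore has the form $s/(1+cs)$, with $s$ a positive multiple of $e^{\Delta\eta}$. By (9), $Z/\Delta$ is binomial, Poisson, or negative binomial. This proves Theorem 2.

*Step 4: The groups in Theorem 3.* Setting $s=0$ in the second equality of (12) gives $c_{ij}=c_{ji}$. Join $i$ and $j$ when $c_{ij}\ne0$, and call the connected components *groups*. By (12), $N_i=N_j$ within a group. Also

$$N_i=\sum_j(\Sigma^{-1})_{ij}m_j=g^i_i+\sum_{j\ne i}c_{ji}F^j.\tag{14}$$

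Take distinct $i$ and $j$ in one group, and set every coordinate of $s$ except $s_j$ to zero. The equality $N_i=N_j$ becomes

$$g^j_j=1+c_{ji}F^j.$$

So $c_{ji}$ is the same for all other members $i$ of the group. By symmetry it is one constant $c\ne0$ throughout the group.

Substituting $g^j_j=1+cF^j$ into (11) gives $(F^j)'=F^j$. By the normalization, $F^j=s_j$. Then (14) gives $N_j=1+c\sum_ls_l$, with the sum over the group, and $m_j=F^j/N_j$ is as in (9).

If $i$ forms a group by itself, then $m_i=F^i/g^i_i$ depends only on $\eta_i$. Hence $\kappa$ is a sum over groups. The groups are independent, and each inherits steepness. Groups with two or more members are multinomial or negative multinomial by (9).

*Step 5: Single coordinates in Theorem 3.* Take $k=1$, so that $g=m/m'>0$ and $A_y=F-yg$. Let $s^*$ be the radius of convergence of $e^\kappa$. Each $A_y$ is a power series on $(0,s^*)$ with nonnegative nonconstant coefficients.

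Suppose $Y$ has a largest point $K$. Then $s^*=\infty$ and $A_K=g(m-K)<0$ everywhere. So $A_K$ is constant and equals its value $-K$ at $s=0$. Hence $m'=m(1-m/K)$, and the family is binomial.

Suppose instead that $Y$ is unbounded. The series for $g=A_0-A_1$ converges on $(0,s^*)$. Letting $y\to\infty$ in $F-yg$ shows that

$$g=1-\sum_{j\ge1}\rho_js^j,\qquad\rho_j\ge0.$$

If every $\rho_j$ is zero, then $m=s$ and the family is Poisson. Otherwise $g>0$ implies $s^*<\infty$. Since $(\log m)'=1/g$, steepness forces $g\to0$ as $s\uparrow s^*$. That is, $\sum_j\rho_j(s^*)^j=1$.

On the other hand $F=A_0$ is positive and nondecreasing, so (11) gives $g'+1\ge0$. That is, $\sum_jj\rho_j(s^*)^j\le1$. The two relations force $\rho_j=0$ for $j\ge2$. Thus $g=1-s/s^*$ and $m=s/(1-s/s^*)$, and the family is negative binomial. This proves Theorem 3. □

**PROOF OF THEOREM 4 (Direction).** Theorem 1 and Lemma 1 show that (a) implies (b).

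Write $a=a(\mu)$. By (1), $u(x,\mu)+\delta I(x;\mu)\le u(a,\mu)+\delta I(a;\mu)$ for every $x\in X$. So (b) implies (c).

Assume (c) and the hypotheses of (d), and write $a^{NL}=a^{NL}(\mu)$. If $a\ge a^{NL}$ fails, then $a\wedge a^{NL}\ne a^{NL}$. Uniqueness gives $u(a^{NL},\mu)>u(a\wedge a^{NL},\mu)$. Quasisupermodularity then gives $u(a\vee a^{NL},\mu)>u(a,\mu)$, contradicting (c). So (c) implies (d).

Finally suppose (a) fails. By Theorem 1 the model is not monotone. Sufficiency is transitive and $B$ is a product of intervals. Hence sufficiency fails for some $x\ge x'$ that differ in only one coordinate. Lemma 1 supplies $\theta_1,\dots,\theta_J$ and $\Phi(p)=\max_{0\le l\le K}v_l\cdot p$ with $W(x')>W(x)$.

Let $\mu$ be uniform on these parameters, and regard beliefs as vectors in $\mathbb R^J$. Label the vectors so that $v_0$ maximizes $v_l\cdot\mu$. Add a small positive constant to each entry of $v_0$. This makes it the only maximizer and preserves $W(x')>W(x)$.

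Choose distinct points $\xi_1,\dots,\xi_K$ strictly between $x'$ and $x$, and let $X=\{x',x,\xi_1,\dots,\xi_K\}$. This set is totally ordered, so it is a lattice on which every function is quasisupermodular. Define

$$r(x',y,\theta_j)=v_{0j},\qquad r(x,y,\theta_j)=v_{0j}+\delta^2,\qquad r(\xi_l,y,\theta_j)=v_{lj}.$$

The unique nonlearning action at $\mu$ is $x$.

As $\delta\to0$, $V=\Phi+O(\delta)$ uniformly over beliefs. The expectation of $\Phi$ at the posterior following an action $\xi$ is $W(\xi)/J$. The maximand in (1) is therefore

$$u(\xi,\mu)+\delta W(\xi)/J+O(\delta^2).$$

For small $\delta$, each $\xi_l$ is worse than $x'$ because of the first term, and $x$ is worse than $x'$ because of the second. Thus $a(\mu)=x'$, and (d) fails. □

**PROOF OF THEOREM 5 (Poisson).** Fix $x$ and $i$. Here $s_j=e^{\eta_j}=D_j$. With $v_j=-(\partial D_j/\partial x_i)/D_j$, minus the score is

$$\sum_jv_j(y_j-s_j).\tag{15}$$

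If $s_jv_j=(\Gamma s+\gamma)_j$, then (15) equals

$$\sum_jy_j\Big(\Gamma_{jj}+\sum_{l\ne j}\Gamma_{jl}\frac{s_l}{s_j}+\frac{\gamma_j}{s_j}\Big)-\sum_l\Big(\sum_j\Gamma_{jl}\Big)s_l-\sum_j\gamma_j.$$

Under the stated sign restrictions every nonconstant coefficient is nonnegative. So the score condition holds.

Conversely, suppose the score condition holds, so that (15) has the form (4). Then $v_j=A_{e_j}-A_0$ is a series with exponents in $\{0,1,2,\dots\}^n-e_j$. For every positive integer $t$, the series $A_{te_j}=A_0+tv_j$ has nonnegative nonconstant coefficients. The same is therefore true of $v_j$. Thus $s_jv_j$ is a power series in which only the coefficient of $s_j$ can be negative.

But $\sum_js_jv_j=-A_0$ has nonpositive nonconstant coefficients. All terms of degree two or more in each $s_jv_j$ must therefore vanish. Hence $s_jv_j=(\Gamma s+\gamma)_j$, with $\gamma\ge0$ and $\Gamma_{jl}\ge0$ for $j\ne l$. The coefficient of $s_l$ in $-A_0$ is $\sum_j\Gamma_{jl}$, so the column sums are nonpositive. □
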